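# A SHORT PROOF OF THE TRAUB–WOŹNIAKOWSKI CONVERGENCE THEOREM FOR INTERPOLATORY ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theorem of Traub and Woźniakowski for the interpolatory iteration $I_n$, $n\ge3$, near a simple zero of an $n$-times differentiable operator is proved by one contraction argument, valid in every Banach space. Brouwer's theorem is not used. The hypothesis originally imposed in finite dimension is shown to suffice in all dimensions and to determine each iterate uniquely in a prescribed ball.

Short proofs of their estimates for the radius of convergence, for large $n$ and analytic operators, are also given.

## 1. INTRODUCTION

A step of the interpolatory iteration $I_n$ replaces an operator $F$ by its Taylor polynomial of degree $n-1$ and moves to a zero of that polynomial. The main theorem of Traub and Woźniakowski [76, Theorem 2.1] gives an explicit ball, centered at a simple zero of $F$, from which this process is well defined and converges with order $n$.

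The difficulty is to show that the polynomial has a suitable zero. Their proof, the only one we know, has two cases. In finite dimension it invokes Brouwer's fixed point theorem. In infinite dimension it invokes the contraction mapping theorem, and for that purpose strengthens the hypothesis by two extra factors.

In Section 2 we remove Brouwer's theorem, the division into cases, and both factors. The bound on the derivative of the fixed point map is the derivative of the bound on the map itself. Convexity then forces the map to be a contraction on a smaller ball, which contains all the fixed points in question. Section 3 derives the estimates for the radius of convergence.

Comparing an operator with a convex scalar function is Kantorovich's majorant idea; see Kantorovich and Akilov [82, Chapter XVIII]. Korots and Zabreiko [11] discuss its relation to the contraction mapping theorem, and Ferreira [10] uses majorants for the radius of convergence of Newton iteration. Our contribution is to notice that the finite-dimensional hypothesis of Traub and Woźniakowski is already a majorant condition. No theorem on majorants is assumed below.

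## 2. CONVERGENCE OF THE ITERATION $I_n$

Let $F:D\subset B_1\to B_2$, where $B_1,B_2$ are real or complex Banach spaces. Let $\alpha$ be a simple zero, so that $F(\alpha)=0$ and $F'(\alpha)$ has a bounded inverse. Fix $n\ge3$. Given $x_i$, the iteration $I_n$ takes for $x_{i+1}$ a zero of

$$w_i(x)=\sum_{j=0}^{n-1}\frac1{j!}F^{(j)}(x_i)(x-x_i)^j. \tag{2.1}$$

For $\Gamma>0$ and $0<q<1$ put

$$e_i=\|x_i-\alpha\|,\qquad J_i=\{x:\|x-\alpha\|\le q^i\Gamma\},\qquad J=J_0.$$

With the usual norm of a multilinear map, put

$$A_j(t)=\sup_{\|x-\alpha\|\le t}\frac1{j!}\|F'(\alpha)^{-1}F^{(j)}(x)\|. \tag{2.2}$$

We write $A_n=A_n(\Gamma)$ and let $A_2$ be any number with $A_2\ge A_2(q\Gamma)$. The original theorem takes $A_2=A_2(\Gamma)$.

Besides the contraction mapping theorem we use only Taylor's theorem, in two standard forms (Cartan [71, Chapter 1, §5.6]). Let $\Phi$ be $m$-times differentiable in a ball.

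- (T1) If $\|\Phi^{(m)}\|\le m!\,A$ in the ball, then for $x,y$ in the ball, $\Phi(x)$ differs from the Taylor polynomial of degree $m-1$ at $y$ by at most $A\|x-y\|^m$.
- (T2) If the center is $0$ and $\Phi(0),\dots,\Phi^{(m)}(0)$ vanish, then $\Phi(x)=o(\|x\|^m)$.

**Theorem 2.1**

Let $F$ be $n$-times differentiable in $J$, $n\ge3$, let $x_0\in J$, and suppose

$$\frac{A_n(1+q)^n\Gamma^{n-1}}{q}+A_2q\Gamma<1. \tag{2.3}$$

Then, for $i=0,1,\dots$, the polynomial $w_i$ has exactly one zero $x_{i+1}$ in $J_{i+1}$. In particular $x_i\to\alpha$. With $a_i=A_n\big((1+q)q^i\Gamma\big)^{n-1}$ and $b_i=A_2q^{i+1}\Gamma$,

$$e_{i+1}\le\bar q_ie_i,\qquad \bar q_i=\frac{a_i}{1-a_i-b_i}<q, \tag{2.4}$$

$$e_{i+1}\le C_{i,n}e_i^n,\qquad C_{i,n}=\frac{A_n(1+e_{i+1}/e_i)^n}{1-A_2e_{i+1}},\qquad\lim_iC_{i,n}=A_n, \tag{2.5}$$

$$x_{i+1}-\alpha=\frac{(-1)^n}{n!}F'(\alpha)^{-1}F^{(n)}(\alpha)(x_i-\alpha)^n+o(e_i^n). \tag{2.6}$$

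(If $e_i=0$ then $e_{i+1}=0$, and $e_{i+1}/e_i$ is read as $0$.)

**Proof**

Replacing $F(x)$ by $F'(\alpha)^{-1}F(\alpha+x)$, we may assume $\alpha=0$ and $F'(0)=I$.

*The next iterate.* Suppose $x_i\in J_i$. Put $\gamma=q^i\Gamma$, $r=q\gamma$ and

$$H(x)=x-w_i(x),\qquad h(t)=A_n(\gamma+t)^n+A_2t^2.$$

The zeros of $w_i$ are the fixed points of $H$. Both $h$ and $h'$ are nondecreasing for $t\ge0$. Since $\gamma\le\Gamma$, (2.3) gives $h(r)<r$. Write $H=(F-w_i)+(I-F)$ and apply (T1) to $F$ and $F'$, at $x_i$ and at $0$. For $\|x\|\le r$ this yields

$$\begin{aligned}\|H(x)\|&\le A_n\|x-x_i\|^n+A_2\|x\|^2\le h(\|x\|),\\ \|H'(x)\|&\le nA_n\|x-x_i\|^{n-1}+2A_2\|x\|\le h'(\|x\|).\end{aligned} \tag{2.7}$$

Let $s$ be the largest $t\in[0,r]$ with $t\le h(t)$; it exists because $h(0)\ge0$. Then $s<r$, and $h(s)=s$ by continuity. By (2.7), the ball $S=\{x:\|x\|\le s\}$ contains every fixed point of $H$ in $J_{i+1}$ and is mapped into itself. On $S$, the convexity of $h$ gives

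$$\|H'(x)\|\le h'(s)\le\frac{h(r)-h(s)}{r-s}<1.$$

So $H$ is a contraction of $S$, and $w_i$ has exactly one zero $x_{i+1}$ in $J_{i+1}$. Induction proves the first assertion.

*The error bounds.* At $x=x_{i+1}$ the first line of (2.7) gives

$$e_{i+1}\le A_n(e_i+e_{i+1})^n+A_2e_{i+1}^2\le a_i(e_i+e_{i+1})+b_ie_{i+1}. \tag{2.8}$$

The inequality $h(r)<r$ reads $a_i<q(1-a_i-b_i)$, so (2.4) follows. Since $A_2e_{i+1}\le b_i<1$, the first inequality of (2.8) rearranges to the bound in (2.5). The limit there holds because $e_{i+1}/e_i\le\bar q_i\to0$.

*The leading term.* Let $G$ be $F$ minus its Taylor polynomial of degree $n$ at $0$. Expanding that polynomial about $x_i$ gives the identity

$$F(x)-w_i(x)=\frac1{n!}F^{(n)}(0)(x-x_i)^n+G(x)-\sum_{j<n}\frac1{j!}G^{(j)}(x_i)(x-x_i)^j.$$

By (T2), $G^{(j)}(z)=o(\|z\|^{n-j})$ for $j<n$. Take $x=x_{i+1}$, which is $O(e_i^n)$ by (2.5). The left side is $F(x_{i+1})=x_{i+1}+o(e_i^n)$, and the right side is $F^{(n)}(0)(-x_i)^n/n!+o(e_i^n)$. This is (2.6). ∎

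**Remark 2.1**

Theorem 2.1 contains the original theorem. In finite dimension the hypothesis of Traub and Woźniakowski [76, (2.7) and (3.2)] is (2.3) with $A_2=A_2(\Gamma)$. In infinite dimension they multiply its two terms by $\max(nq/(1+q),1)$ and by $2$. Their conclusions (2.9)–(2.11) are our (2.4)–(2.6).

The map $H$, its Taylor estimates, and the passage from (2.8) to the error bounds are theirs. The change is the use of $S$. It also gives uniqueness at every step in finite dimension, which Brouwer's theorem does not (compare their Remark 2.2).

**Remark 2.2**

Under (2.3), $H$ need not be a contraction on all of $J_{i+1}$. Take $F(x)=x-x^2$ on the real line, with $\alpha=0$, $\Gamma=1$, $q=3/4$. Then $A_n=0$, $A_2=1$ and $H(x)=x^2$.

The same example shows that $x_{i+1}$ must be chosen in $J_{i+1}$, as it is in the original proof, although the original statement reads $J_i$. Indeed $w_0$ also vanishes at $1\in J_0$, and that choice violates (2.4).

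## 3. RADIUS OF CONVERGENCE OF $I_n$

The point $x_{i+1}$ of Theorem 2.1 is the zero of $w_i$ nearest to $\alpha$, so it does not depend on $q$ or $\Gamma$. We adopt this rule of choice.

**Definition 3.1**

The radius of convergence $\Gamma_n^*$ is the supremum of all $\Gamma$ such that $I_n$ is well defined and converges to $\alpha$ whenever $\|x_0-\alpha\|<\Gamma$.

In this section $F$ is analytic for $\|x-\alpha\|<R\le\infty$ in the sense used by Traub and Woźniakowski. That is, $F$ is the sum of its Taylor series at $\alpha$, and

$$f(t)=\sum_kf_kt^k,\qquad f_k=\frac1{k!}\|F'(\alpha)^{-1}F^{(k)}(\alpha)\|,$$

is finite for $0\le t<R$. One estimate serves for both infinite and finite $R$.

**Lemma 3.1**

If $\lambda>0$ and $(1+\lambda)\Gamma<R$, then $A_n(\Gamma)\Gamma^n\le\lambda^{-n}f\big((1+\lambda)\Gamma\big)$.

**Proof**

Termwise differentiation gives $A_n(\Gamma)\Gamma^n\le\sum_k\binom knf_k\Gamma^k$, and $\binom kn\lambda^n\le(1+\lambda)^k$. ∎

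Since $A_2(t)\le f''(t)/2$, we can fix $r_0\in(0,R)$ with $r_0A_2(r_0)\le1/2$. Take $A_2=A_2(q\Gamma)$. By the lemma, (2.3) holds, and hence $\Gamma_n^*\ge\Gamma$, provided $0<q<1$, $(1+\lambda)\Gamma<R$ and

$$q\Gamma\le r_0,\qquad\Big(\frac{1+q}{\lambda}\Big)^nf\big((1+\lambda)\Gamma\big)<\frac{q\Gamma}2. \tag{3.1}$$

**Case (i).** Let $R=\infty$, and let $F$ have growth order $\rho$ and type $\tau$, where $0<\rho,\tau<\infty$. This means that for some $M$,

$$\frac{\|F^{(k)}(\alpha)\|}{k!}\le M\Big(\frac{\tau^k}{k!}\Big)^{1/\rho},\qquad k=0,1,\dots \tag{3.2}$$

**Theorem 3.1**

If $F$ is entire and satisfies (3.2), and

$$0<c<\max_{\lambda>1}\frac{\rho\ln\lambda}{\tau(1+\lambda)^\rho}, \tag{3.3}$$

then $\Gamma_n^*\ge(cn)^{1/\rho}$ for all large $n$.

**Proof**

Choose $\lambda>1$ and $\sigma>\tau$ with $\theta=\lambda^{-1}\exp\big(\sigma c(1+\lambda)^\rho/\rho\big)<1$. Since $(\sigma t^\rho)^k/k!\le\exp(\sigma t^\rho)$, (3.2) gives

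$$f(t)\le K\exp(\sigma t^\rho/\rho),\qquad K=M\|F'(\alpha)^{-1}\|\sum_{k\ge0}(\tau/\sigma)^{k/\rho}.$$

Take $\Gamma=(cn)^{1/\rho}$ and $q=r_0/\Gamma$, so that $q\to0$. In the second inequality of (3.1) the right side is $r_0/2$. The left side is at most $K(1+q)^n\theta^n$, which tends to $0$. ∎

**Remark 3.1**

Traub and Woźniakowski [76, Theorem 3.1] allow those $c$ for which $u=2^{\max(0,\rho-1)}\tau c$ satisfies $ue^{1+2u}<1$. All of these satisfy (3.3), since for $\lambda=u^{-1/\rho}$,

$$\tau c(1+\lambda)^\rho\le u(1+\lambda^\rho)=1+u<\rho\ln\lambda-u.$$

This inequality also allows us to take $\theta<e^{-u/\rho}$. So for large $n$, (3.1) holds with their choice of $q$ too, for which $q\Gamma$ is a constant times $n^{-1/2}e^{-un/\rho}$.

For the real exponential and large odd $n$ they place $\Gamma_n^*/n$ between about $0.23$ and $0.28$, using Szegő's theorem on the zeros of the partial sums for the upper bound. We prove that bound directly, and Theorem 3.1 meets it.

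**Theorem 3.2**

Let $F(x)=e^x-1$ on the real line, and let $c_*=0.278\ldots$ solve $c_*e^{1+c_*}=1$. Then $\Gamma_n^*/n\to c_*$ as $n\to\infty$ through odd values.

**Proof**

Here $\rho=\tau=1$, and the quotient in (3.3) equals $c_*$ at $\lambda=1/c_*$. Hence $\liminf\Gamma_n^*/n\ge c_*$.

Now let $c>c_*$, let $n$ be odd and large, and put $x_0=cn$. Clearly $w_0(x)>0$ for $x\ge x_0$. For $x<x_0$, Taylor's formula gives

$$w_0(x)=e^x-1+\int_x^{x_0}\frac{(t-x)^{n-1}}{(n-1)!}e^t\,dt,$$

which is positive if $x\ge0$. If $x<0$, the part of the integral over $[x_0-1,x_0]$ is at least $(x_0-1)^{n-1}e^{x_0-1}/(n-1)!$. The $n$th root of this number tends to $ce^{1+c}>1$, so again $w_0(x)>0$. Thus $w_0$ has no real zero and $\Gamma_n^*\le cn$. ∎

**Case (ii).** Let $R<\infty$. The next two results, including the example, are those of Traub and Woźniakowski [76, Corollary 3.2 and Theorem 3.4].

**Theorem 3.3**

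If $F$ is analytic for $\|x-\alpha\|<R$ in the above sense, then $\liminf_n\Gamma_n^*\ge R/2$.

**Proof**

Given $0<\Gamma<R/2$, fix $\lambda>1$ with $(1+\lambda)\Gamma<R$, and then $0<q<\min(1,\lambda-1,r_0/\Gamma)$. Since $(1+q)/\lambda<1$, (3.1) holds for large $n$. ∎

**Theorem 3.4**

For $F(x)=1/(1-x)-1$ on the real interval $(-1,1)$, where $R=1$, we have $\Gamma_n^*\le1/2$ for all odd $n\ge3$.

**Proof**

Take $x_0=1/2$ and put $z=2x-1$. Then $w_0(x)=2\sum_{k<n}z^k-1$, which is positive for $z\ge0$. For $z=-t<0$ it equals $(1-t+2t^n)/(1+t)$, which is also positive. So $w_0$ has no real zero. ∎
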